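# PRINCIPAL PIVOTING, AVERAGING, AND BURKHOLDER'S FUNCTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Positive semi-definiteness survives both principal pivoting and averaging. We first exhibit, for each $1<p<\infty$, a class $\mathcal B_p$ of real matrices that does the same. It is defined by Burkholder's function from martingale theory, and $\mathcal B_2$ is the positive semi-definite class.

We then prove a converse. Suppose a class of real square matrices is closed under principal pivots, convex combinations, direct sums, principal rearrangements and principal submatrices, and omits at least one matrix. Then it consists of diagonal matrices, or it lies in $\mathcal B_p$ or $-\mathcal B_p$ for some $p$. Each of these classes is maximal.

Two sharp thresholds conclude the paper. Start from the matrices, of all orders, whose Cayley transforms have $\ell_p$ norm at most $r<1$, and apply only pivots and averages. All principal minors stay positive if $r\le\min(p-1,\,1/(p-1))$. For larger $r$, every real square matrix appears as a principal submatrix. For the matrices of a single order $N$ with $\|M-I\|_\infty\le\delta$, positivity is lost at $\delta=(2+o(1))/\ln N$.

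## I. The Question and a Family of Examples

Let $M$ be a real matrix of order $N$, not necessarily symmetric, and let $w=Mz$. If the principal submatrix on an index set $\alpha$ is nonsingular, we may exchange $z_i$ and $w_i$ for $i\in\alpha$. This *principal pivot* replaces $M$ by its *transform* $\bar M$. With $\alpha$ listed first,

$$(1)\qquad M=\begin{pmatrix}A&B\\ C&D\end{pmatrix},\qquad \bar M=\begin{pmatrix}A^{-1}&-A^{-1}B\\ CA^{-1}&D-CA^{-1}B\end{pmatrix}.$$

Dantzig and Cottle [8, Theorem 2], who credit Drews, Tucker and Wolfe, base their algorithm on four properties that pivoting preserves. These are positive definiteness, positive semi-definiteness, positivity of all principal minors (the *P-matrices*), and non-negativity of all principal minors. Other invariant classes have been found since; see [7] and [14].

Only the first two of the four properties are also preserved by *averages*, by which we mean convex combinations. Convexity is what allows two problems to be combined, or a condition on a Jacobian to be integrated along a segment. We ask: *is definiteness the only reason a class of matrices can withstand both pivoting and averaging?*

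**DEFINITION 1:** A nonempty class of real square matrices is *pivot-convex* if it is closed under

(a) principal pivots, whenever they exist;

(b) averages of members of the same order;

(c) direct sums, principal submatrices, and rearrangements (simultaneous permutations of rows and columns).

It is *proper* if it omits some square matrix.

All four of the properties above satisfy (c). The class $\mathcal D$ of diagonal matrices is a trivial pivot-convex class.

The nearest earlier work known to us concerns full inversion. Cohen and Lewkowicz [6] study convex cones closed under inversion. Lewkowicz [13] characterizes the matrices with positive semi-definite Hermitian part by a maximality property among such cones that are matrix-convex, a condition which includes invariance under all unitary changes of basis. We assume neither this invariance nor closure under positive multiples, and new classes appear.

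For $1<p<\infty$ put $p^*=\max(p,\,p/(p-1))$ and $\kappa=|1-2/p|=1-2/p^*$. For real $a,b$ let $m=\max(|a|,|b|)$ and

$$(2)\qquad U_p(a,b)=m^{p-2}ab-\kappa m^p,\qquad U_p(0,0)=0.$$

**DEFINITION 2:** $\mathcal B_p$ is the class of all $M$ such that

$$(3)\qquad \sum_i U_p(z_i,w_i)\ge0\quad\text{whenever } w=Mz.$$

For $p=2$ this reads $z^Tw\ge0$. Our main result, Theorem 9, is that the maximal proper pivot-convex classes are exactly $\mathcal D$ and the classes $\pm\mathcal B_p$.

With $x=a+b$ and $y=a-b$ we have $|x|+|y|=2m$ and $x^2-y^2=4ab$. Hence

$$(4)\qquad U_p(a,b)=\frac1{p^*}\Big(\frac{|x|+|y|}2\Big)^{p-1}\big(|x|-(p^*-1)|y|\big).$$

Up to a positive factor, this is Burkholder's function, which yields his sharp constant $p^*-1$ for martingale transforms [4], [5]. We need two of its properties.

**THEOREM 1** (Burkholder [5]): *$U_p$ is concave in each variable separately, and there is $c_p>0$ with $c_pU_p(a,b)\ge|a+b|^p-(p^*-1)^p|a-b|^p$.*

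**THEOREM 2:** *The classes $\mathcal B_p$, $-\mathcal B_p$ and $\mathcal B_p^T=\{M^T:M\in\mathcal B_p\}$ are proper and pivot-convex.*

**PROOF:** A pivot exchanges the arguments in some terms of (3), and $U_p$ is symmetric. For fixed $z$ the sum in (3) is a concave function of $M$. Direct sums and rearrangements clearly preserve (3). For a principal submatrix, set $z_i=0$ at the deleted indices and use $U_p(0,b)\le0$. Thus $\mathcal B_p$ is pivot-convex. No member has a negative eigenvalue, since $U_p(a,b)<0$ when $ab<0$.

Let $S$ be diagonal, with entries $-1$ on $\alpha$ and $1$ elsewhere. By (1),

$$(5)\qquad \overline{-M}=-S\bar MS,\qquad \overline{M^T}=S\bar M^TS,\qquad \overline{-M^T}=-\bar M^T.$$

Since $U_p(-a,-b)=U_p(a,b)$, the map $M\mapsto SMS$ preserves $\mathcal B_p$. The other two classes are therefore pivot-convex as well. ∎

For vectors we likewise write $x=z+w$ and $y=z-w$.

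**DEFINITION 3:** For $1\le p\le\infty$ and $0<r<1$, let $\mathcal G_p(r)$ be the class of all $M$ such that $\|y\|_p\le r\|x\|_p$ whenever $w=Mz$. Equivalently, the Cayley transform $(I-M)(I+M)^{-1}$ exists and has $\ell_p$ operator norm at most $r$.

By a theorem of Fiedler and Pták [9], $M$ fails to be a P-matrix exactly when some $z\ne0$ has $z_iw_i\le0$ for all $i$. These inequalities say that $|x_i|\le|y_i|$ for all $i$. So $\mathcal G_p(r)$ consists of P-matrices.

**THEOREM 3:** *For $1<q<\infty$, we have $\mathcal G_p(r)\subset\mathcal B_q$ if and only if $q=p$ and $r\le1/(p^*-1)$.*

**PROOF:** Sufficiency follows from Theorem 1.

For necessity, take any $x\ne0$ and $y$ with $\|y\|_p\le r\|x\|_p$. Some matrix $C$ of rank at most one and norm at most $r$ has $Cx=y$. Then $(I-C)(I+C)^{-1}$ lies in $\mathcal G_p(r)$ and maps $(x+y)/2$ to $(x-y)/2$.

Let $x$ be the indicator of $j$ indices, and let $y$ be $r(j/k)^{1/p}$ times the indicator of $k$ other indices. By (4), $\sum_iU_q(z_i,w_i)$ has the sign of
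$$1-(q^*-1)\,r^q\,(j/k)^{q/p-1}.$$
Unless $q=p$, this is negative for suitable $j,k$. If $q=p$, the choice $N=1$, $x=1$, $y=r$ gives $(p^*-1)r\le1$. ∎

For example, let $M$ be the identity of order 257 with the off-diagonal entries of its first column changed to $1/6$. Its Cayley transform is $(I-M)/2$, which has $\ell_4$ norm $1/3$, so $M\in\mathcal B_4$. Yet $z^TMz=1-256/144<0$ at $z=(1,-1/12,\dots,-1/12)$.

**THEOREM 4:** *Let $p\ne2$. Then $\mathcal B_p\subset\mathcal G_p(r)$ for some $r<1$ depending only on $p$. For each $M\in\mathcal B_p$ there is a positive diagonal matrix $D$ such that $DM$ is positive definite.*

**PROOF:** The function $u^p-u^2$ does not change sign on $[0,1]$. Its largest absolute value there is $\theta\kappa$, where $\theta=(2/p)^{2/(p-2)}<1$. Take a pair $(a,b)$ with $m=1$, and put $u=|a+b|/2$ and $v=|a-b|/2$. Then
$$u^p-v^p\ge u^2-v^2-\theta\kappa=U_p(a,b)+(1-\theta)\kappa.$$
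By homogeneity and (3), $\|x\|_p^p-\|y\|_p^p\ge(1-\theta)\kappa\|x\|_p^p$. This proves the first assertion.

Barker, Berman and Plemmons [2] show that $D$ exists if $MX$ has a positive diagonal entry for every symmetric positive semi-definite $X\ne0$. Suppose this fails for some $X$. Following the Gaussian device of Marcinkiewicz and Zygmund, let $z$ be a centered Gaussian vector with covariance $X$. Then $\mathbf Ez_iw_i\le0$, so $x_i$ has no greater variance than $y_i$. Hence
$$\mathbf E\|x\|_p^p\le\mathbf E\|y\|_p^p\le r^p\,\mathbf E\|x\|_p^p.$$
This forces $x=y=0$ almost surely, contrary to $X\ne0$. ∎

**NOTE:** For large $N$, no single $D$ serves all members of order $N$. If one did, so would the average of its rearrangements, which is a multiple of $I$. But $\mathcal B_p\not\subset\mathcal B_2$ by Theorem 3.

## II. Lists of Complementary Pairs

We begin the converse by reducing it to classes in which every pivot exists. Let $E_{ij}$ denote the matrix units.

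**THEOREM 5:** *Let $\mathcal C$ be a proper pivot-convex class not contained in $\mathcal D$.*

*(i) If all members have zero diagonal, then all are skew-symmetric.*

*(ii) If some member has a positive diagonal entry, then $\mathcal C$ lies in the closure of a pivot-convex class of P-matrices which contains a neighborhood of $I$ in every order.*

**PROOF:** (i) Suppose a member has $m_{ij}+m_{ji}=2\beta\ne0$. Take its principal submatrix on $\{i,j\}$, form the direct sum with $(0)$, and average over all rearrangements. The result is $\frac\beta3(J-I)$, where $J$ is the $3\times3$ matrix of ones. Its inverse $\frac3\beta(\frac12J-I)$ has nonzero diagonal, a contradiction.

(ii) The members of order one form an interval $\mathcal C_1$. It contains every diagonal entry of every member, and the reciprocal of each of its nonzero elements. Thus $1\in\mathcal C_1$, and $I\in\mathcal C$ in every order.

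By averaging with $I$ we find a member $\left(\begin{smallmatrix}a&b\\c&d\end{smallmatrix}\right)$ close to $I$ with $c\ne0$. Average it with its transform on the first index, using weights $1/(1+a)$ and $a/(1+a)$. This gives
$$\begin{pmatrix}1&0\\ 2c/(1+a)&d'\end{pmatrix},\qquad d'>0.$$
A further average with $\mathrm{diag}(1,1/d')$ gives $I+\eta E_{21}$ with $\eta\ne0$, and its inverse is $I-\eta E_{21}$.

For small $t\ne0$, the member $I+t(E_{12}+E_{21})$ has an inverse with diagonal entries greater than 1. Hence 1 is interior to $\mathcal C_1$. In every order, therefore, $I\pm tE_{ij}\in\mathcal C$ for all $i,j$ and all small $t$. So $I$ is an interior point.

Next, $\mathcal C_1$ contains no negative number. Otherwise it contains a neighborhood of 0, hence all of $\mathbb R$, and $\mathcal D\subset\mathcal C$. Averaging $I+\eta E_{21}$ with a diagonal matrix then gives $\left(\begin{smallmatrix}a&0\\ \eta/2&1\end{smallmatrix}\right)$ for any $a\ne0$. Pivoting on $a$ and averaging with $\mathrm{diag}(-1/a,-1)$ gives $\frac\eta{4a}E_{21}$. Thus $\mathcal C$ contains all multiples of all matrix units, and by convexity it is not proper.

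If a member has no zero principal minor, each ratio $\det M_{\alpha\cup i,\alpha\cup i}/\det M_{\alpha\alpha}$ is a diagonal entry of a transform, and so is positive. Such members are dense in $\mathcal C$. Hence all members have non-negative principal minors.

Let $\mathcal C^\circ$ be the interior of $\mathcal C$, taken in each order. It is convex and dense in $\mathcal C$. If $M\in\mathcal C^\circ$, then $M-tI\in\mathcal C$ for some $t>0$, so $M$ is a P-matrix. Pivots, rearrangements and passage to principal submatrices are open maps, so they preserve $\mathcal C^\circ$. Finally, if $A,B\in\mathcal C^\circ$, then for small $t>0$ we can write $A\oplus B=(1-t)(A'\oplus B')+tI$ with $A',B'\in\mathcal C$. This is an interior point. ∎

For the rest of this section, $\mathcal C$ is a pivot-convex class of P-matrices that contains the $2\times2$ matrices $I+tE_{12}$ for $|t|\le\epsilon$, where $\epsilon>0$. We shall keep track only of the pairs $(z_i,w_i)$ that its members produce.

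**DEFINITION 4:** A *list* is a finite multiset of pairs of real numbers, written $\mu=\sum_i[z_i,w_i]$. It is *realizable* if $w=Mz$ for some $M\in\mathcal C$. The empty list 0 counts as realizable. A *rule* $\mu\to\nu$ means that, for every list $\rho$, if $\rho+\mu$ is realizable then so is $\rho+\nu$.

Rules may be composed and added. They remain valid when all pairs are multiplied by one nonzero number. The basic ones are

$$(6)\qquad 0\to\mu\quad\text{for realizable }\mu,$$

$$(7)\qquad [a,b]\to[b,a],$$

$$(8)\qquad [a,b_1]+\dots+[a,b_n]\to n\Big[a,\frac{b_1+\dots+b_n}n\Big],$$

$$(9)\qquad [0,b]\to0.$$

Rule (6) is a direct sum, (7) is a pivot on a diagonal entry, and (9) is passage to a principal submatrix. For (8), average the matrix over the rearrangements of the $n$ indices concerned; these leave $z$ fixed. By (7), rule (8) also holds with the two coordinates interchanged.

Write $e_t=[t,t]$. The next theorem trades any pair, however large, for copies of $e_1$. Its key step (12) is a staircase of the kind found in the extremal martingales of [4].

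**THEOREM 6:** *For each $R>0$ there is an integer $n$ such that $[a,b]\to ne_1$ and $0\to[a,b]+ne_1$ whenever $|a|,|b|\le R$.*

**PROOF:** Let $t>0$. Applying $I+\frac{b-a}tE_{12}$ to the vector $(a,t)$ shows that

$$(10)\qquad 0\to[a,b]+e_t\quad\text{if }|a-b|\le\epsilon t.$$

By (8), (7) and (9),

$$(11)\qquad [a,b]+[a,-b]\to2[a,0]\to0.$$

Together these give $[a,b]\to e_t$ if $|a+b|\le\epsilon t$.

Now let $s=(1+\epsilon/2)t$ and $s'=(1-\epsilon/2)t$. Using (10) and (8) alternately,

$$(12)\qquad e_s\to[s,s]+[s,s']+e_t\to2[s,t]+e_t\to2[s,t]+2[s',t]+3e_t\to7e_t.$$

Choose $t=(1+\epsilon/2)^k\ge2R/\epsilon$ with $k$ a positive integer. Then $e_t\to7^ke_1$, so $n=7^k$ suffices. ∎

We next extract a function that no rule can decrease. Passing from conversion rules to additive functionals is a standard method in resource theories; see Fritz [10]. The fixed-point step is that of the Krein–Rutman theorem, and the way an exponent emerges recalls Krivine's theorem [12].

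**THEOREM 7:** *There are a real number $p$ and a function $\psi$ on $\mathbb R^2$ such that*

*(i) $\psi$ is symmetric and concave in each variable;*

*(ii) $\psi(ta,tb)=|t|^p\psi(a,b)$ for $t\ne0$;*

*(iii) $\psi(1,0)\le0<\psi(1,1)$;*

*(iv) $\sum_i\psi(z_i,w_i)\ge0$ for every realizable list.*

**PROOF:** Let $V$ be the real vector space with the symbols $[a,b]$ as a basis. Its linear functionals are the real functions on $\mathbb R^2$. Let $K$ be the convex cone generated by the differences $\nu-\mu$ over all rules $\mu\to\nu$. We have $e_1\in K$, and by Theorem 6,

$$(13)\qquad ne_1\pm[a,b]\in K\quad\text{for }|a|,|b|\le R.$$

So $e_1$ is an algebraic interior point of $K$.

We claim that $f=[1,-1]$ is not in $K$. Otherwise $f$ is a non-negative combination of finitely many generators. These are integer vectors, so the coefficients may be taken rational. Clearing denominators and adding the corresponding rules gives $\mu\to\mu+kf$ for some list $\mu$ and integer $k\ge1$.

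By Theorem 6 there is $n$ with $0\to\mu+ne_1$ and $\mu\to ne_1$. Also $e_1+f\to0$ by (11). For $jk>2n$, therefore,
$$0\to\mu+ne_1\to\mu+ne_1+jkf\to2ne_1+jkf\to(jk-2n)f.$$
Some member of $\mathcal C$ then has eigenvalue $-1$, which is impossible for a P-matrix. This proves the claim.

By the Hahn–Banach theorem, some nonzero functional $\phi$ is non-negative on $K$. By (13), every such functional satisfies $|\phi(a,b)|\le n\phi(1,1)$ for $|a|,|b|\le R$. In particular $\phi(1,1)>0$. Those with $\phi(1,1)=1$ thus form a nonempty convex set $\Sigma$, compact under pointwise convergence.

For $\phi\in\Sigma$ and $s\ne0$, the function $\phi_s(a,b)=\phi(sa,sb)$ is again nonzero and non-negative on $K$. Hence $\phi(s,s)>0$, and $\phi\mapsto\phi_2/\phi(2,2)$ maps $\Sigma$ continuously into itself. Tychonoff's fixed point theorem gives $\phi\in\Sigma$ and a real $p$ with $\phi_2=2^p\phi$.

By (7) and (8), this $\phi$ is symmetric and midpoint concave in each variable. Being locally bounded, it is concave in each variable and locally Lipschitz. By (9) it is non-positive on the axes, and by (6) it satisfies (iv). Put
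$$\psi=\int_1^2s^{-p}(\phi_s+\phi_{-s})\,\frac{ds}s.$$
Properties (i), (iii) and (iv) are inherited. Property (ii) holds because $s^{-p}(\phi_s+\phi_{-s})$ is unchanged when $s$ is doubled. ∎

## III. The Maximal Classes

It remains to compare $\psi$ with $U_p$. For isotropic rank-one convex integrands, the corresponding extremal property of Burkholder's function is due to Astala, Iwaniec, Prause and Saksman [1]; see also Guerra and Kristensen [11, Theorem 4.2]. We give a direct proof of the version needed here, which also restricts the exponent.

**THEOREM 8:** *If $\psi$ satisfies (i)–(iii) of Theorem 7, then $p>1$ and $\psi\le cU_p$ for some $c>0$.*

**PROOF:** The function $g(t)=\psi(1,t)$ is concave, and $g(\tau)=0$ for some $\tau\in[0,1)$. A supporting line gives $g(t)\le c(t-\tau)$. Here $c>0$ because $g(1)>0$, and consequently $g(-1)<0$.

Symmetry and homogeneity give $g(t)=|t|^pg(1/t)$ for $t\ne0$. Taking one-sided derivatives at $\pm1$, we get
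$$g'_-(1)+g'_+(1)=pg(1),\qquad g'_-(-1)+g'_+(-1)=-pg(-1).$$
Since $g'_-\ge g'_+$, concavity yields
$$0=g(\tau)\le g(1)-(1-\tau)g'_-(1)\le g(1)\big(1-\tfrac p2(1-\tau)\big),$$
$$0=g(\tau)\le g(-1)+(1+\tau)g'_+(-1)\le g(-1)\big(1-\tfrac p2(1+\tau)\big).$$
Thus $p(1-\tau)\le2\le p(1+\tau)$. It follows that $p>1$ and $\tau\ge|1-2/p|=\kappa$. For $|t|\le1$ we obtain $g(t)\le c(t-\kappa)=cU_p(1,t)$. Symmetry and homogeneity extend this inequality to the plane. ∎

The question of Section I can now be answered.

**THEOREM 9:** *Every proper pivot-convex class is contained in $\mathcal D$, or in $\mathcal B_p$ or $-\mathcal B_p$ for some $1<p<\infty$. None of these classes contains another, so they are exactly the maximal proper pivot-convex classes.*

**PROOF:** Let $\mathcal C$ be proper, pivot-convex and not contained in $\mathcal D$. If all members have zero diagonal, then $\mathcal C\subset\mathcal B_2$ by Theorem 5(i).

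If some member has a positive diagonal entry, apply Theorems 7 and 8 to the class supplied by Theorem 5(ii). That class lies in some $\mathcal B_p$. Since $\mathcal B_p$ is topologically closed, $\mathcal C\subset\mathcal B_p$.

Suppose finally that some member has a negative diagonal entry. By (5), the class $\{-M^T:M\in\mathcal C\}$ is pivot-convex, so by the preceding case it lies in some $\mathcal B_p$. By Theorems 2 and 3, the preceding case also applies to $\mathcal B_p^T$, which therefore lies in some $\mathcal B_q$. Hence $\mathcal C\subset-\mathcal B_q$.

By Theorem 3, $\mathcal B_p\not\subset\mathcal B_q$ for $p\ne q$. The remaining inclusions fail because $\mathcal B_p$ contains $I$ and some nondiagonal matrix but not $-I$, while $\mathcal D$ contains both $I$ and $-I$. ∎

The classification gives a duality, and shows what singles out definiteness.

**COROLLARY:** *(i) $\mathcal B_p^T=\mathcal B_{p'}$, where $1/p+1/p'=1$.*

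*(ii) Let $\mathcal C$ be a proper pivot-convex class not contained in $\mathcal D$. Suppose that $\mathcal C$ has a singular member, or that the entries of its members are unbounded, or that it is closed under transposition. Then $\mathcal C$ or $-\mathcal C$ consists of positive semi-definite matrices.*

**PROOF:** (i) We saw that $\mathcal B_p^T\subset\mathcal B_q$ for some $q$. For small $r$ the left side contains $\mathcal G_p(r)^T=\mathcal G_{p'}(r)$, so $q=p'$ by Theorem 3. Interchanging $p$ and $p'$ gives equality.

(ii) One of $\pm\mathcal C$ lies in some $\mathcal B_p$. If $p\ne2$, Theorem 4 shows that its members are nonsingular and have $\ell_p$ norm at most $(1+r)/(1-r)$. So each of the first two hypotheses forces $p=2$. Under the third, $\mathcal B_p$ contains the symmetric part of each member, and this symmetric matrix has no negative eigenvalue. ∎

## IV. Sharp Limits for Pivoting and Averaging

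We now allow only the two operations with which we began.

**DEFINITION 5:** The *hull* of a set of matrices consists of all matrices obtainable from it by finitely many principal pivots and averages.

**THEOREM 10:** *Let $1\le p\le\infty$ and $0<r<1$. If $1<p<\infty$ and $r\le1/(p^*-1)$, the hull of $\mathcal G_p(r)$ consists of P-matrices. In every other case, each real square matrix is a principal submatrix of a member of the hull.*

**PROOF:** For $p\ne2$ the first assertion follows from Theorems 2, 3 and 4. For $p=2$ the members of $\mathcal G_2(r)$ are positive definite, and so are those of the hull.

For the second assertion, let $\mathcal H$ be the hull and $\mathcal H'$ the class of principal submatrices of its members. The class $\mathcal G_p(r)$ is closed under rearrangements and direct sums. By induction on the number of operations, so is $\mathcal H$. Hence $\mathcal H'$ satisfies (c). It satisfies (a) because a pivot on $\alpha$ commutes with restriction to an index set containing $\alpha$.

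To check (b), let $A$ and $B$ have the same order and be principal submatrices of $\hat A,\hat B\in\mathcal H$. Rearrange $\hat A\oplus\hat B$ in two ways, placing first $A$ and then $B$ in the leading position, and average the results.

Thus $\mathcal H'$ is pivot-convex. It contains $I$ and a nondiagonal matrix, and by Theorem 3 it lies in no $\mathcal B_q$. By Theorem 9 it contains every square matrix. ∎

### The Case of a Fixed Order

Theorems 9 and 10 allow the order to grow. For $p=\infty$ they show that no fixed degree of diagonal dominance is safe. We now determine how much is needed in order $N$.

Let $\|\cdot\|$ denote the maximum norm of a vector and the maximum absolute row sum of a matrix. Let $\mathcal H_N(\delta)$ be the hull of the matrices of order $N$ with $\|M-I\|\le\delta$. Let $\delta_N$ be the supremum of the $\delta$ for which $\mathcal H_N(\delta)$ consists of P-matrices.

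**THEOREM 11:** *$\delta_N\ln N\to2$ as $N\to\infty$.*

The upper bound is an explicit construction. The lower bound converts pivots and averages into a martingale, and then uses Burkholder's methods for exponential [5] and distribution function [3] inequalities.

**PROOF:** *Upper bound.* Let $N\ge4$, $k=\lfloor N/2\rfloor-1$ and $h_j=1+\frac12+\dots+\frac1j$, with $h_0=0$. Put $\delta=2/h_k$ and $s_j=1-h_j/h_k$. Then $s_0=1$, $s_k=0$ and $s_{j-1}-s_j=\delta/(2j)$. Consider the list of $N$ pairs

$$(14)\qquad [1,1]+\sum_{j=1}^k\big([s_{j-1},s_{j-1}-\delta]+[s_j-\delta,s_j]\big)+(N-2k-1)[0,\delta].$$

If $z,w$ are its two coordinate vectors, it is realized by the matrix obtained from $I$ by adding $w-z$ to the first column. This matrix has $\|M-I\|=\delta$.

Suppose $\mathcal H_N(\delta)$ consists of P-matrices. It is closed under rearrangements, so rules (7) and (8) can be carried out within it. For $j=1,\dots,k$ in turn, apply
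$$(2j-1)[s_{j-1},s_{j-1}]+[s_{j-1},s_{j-1}-\delta]\to2j\,[s_{j-1},s_j],$$
$$2j\,[s_{j-1},s_j]+[s_j-\delta,s_j]\to(2j+1)[s_j,s_j].$$
The list (14) becomes $(2k+1)[0,0]+(N-2k-1)[0,\delta]$. This has $z=0$ and $w\ne0$, which is absurd. Hence $\delta_N\le2/h_k=(2+o(1))/\ln N$.

*Lower bound.* Let $0<\delta<1$ and $r=\delta/(2-\delta)$. If $\|M-I\|\le\delta$ and $w=Mz$, then $2\|y\|\le\delta\|x+y\|$, so $\|y\|\le r\|x\|$.

**Step 1.** For each $M\in\mathcal H_N(\delta)$ and each $z$, there is a bounded continuous martingale $(Z_t,W_t)$, $0\le t\le1$, starting at $(z,Mz)$, with these properties:

(A) $U(Z^i_t,W^i_t)$ is a supermartingale for each index $i$ and each continuous $U$ that is concave in each variable;

(B) $\|Z_1-W_1\|\le r\|Z_1+W_1\|$.

We use induction on the number of operations. If $\|M-I\|\le\delta$, take the constant process. For a pivot on $\alpha$, exchange $Z^i$ and $W^i$ for $i\in\alpha$; this preserves (A) and (B).

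For an average of $M'$ and $M''$, hold $Z=z$ during $[0,\frac12]$. Meanwhile let $W$ be a continuous martingale on the segment joining $M'z$ to $M''z$, starting at $Mz$ and ending at one of the endpoints. A time-changed stopped Brownian motion will do. During $[\frac12,1]$, run an independent copy of the process belonging to the endpoint reached.

Now suppose that some $M\in\mathcal H_N(\delta)$ is not a P-matrix. Start the martingale from a $z\ne0$ with $z_i(Mz)_i\le0$ for all $i$. Put $X=Z+W$ and $Y=Z-W$. Then $\|X_0\|\le\|Y_0\|$ and $Y_0\ne0$. Let $X^*=\max_t\|X_t\|$ and $Y^*=\max_t\|Y_t\|$.

**Step 2.** Fix $\beta>1$, $0<\eta\le1$ and $\lambda>0$. We show that

$$(15)\qquad \mathbf P(X^*\ge\beta\lambda)\le\mathbf P(Y^*\ge\eta\lambda)+2\beta N\,e^{-(\beta-1)^2/(\beta\eta)}\,\mathbf P(X^*\ge\lambda).$$

Let $\sigma$ be the first time that $\|X\|\ge\lambda$, or $\infty$ if there is none. Let $\tau$ be the first time that $\|X\|\ge\beta\lambda$ or $\|Y\|\ge\eta\lambda$, or 1 if there is none.

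On the event $F=\{\sigma<\tau\}$ we have $\|X_0\|\le\|Y_0\|<\lambda$. By continuity, $\|X_\sigma\|=\lambda$ and $\|Y_\tau\|\le\eta\lambda$ there. On $F$ define
$$R_i=\frac{|X^i_\tau-X^i_\sigma|+|Y^i_\tau|}{\eta\lambda}.$$
If $X^*\ge\beta\lambda$ and $Y^*<\eta\lambda$, then $F$ occurs and $R_i\ge(\beta-1)/\eta$ for some $i$. We may therefore assume $\mathbf P(F)>0$.

For an integer $n\ge2$, apply (A) between $\sigma$ and $\tau$ to the function $U_n(a-c,b-c)$, where $c=X^i_\sigma/2$. The random shift is allowed because it is bounded and known at time $\sigma$, so it can be approximated uniformly by such shifts with finitely many values.

By (4), the value at time $\sigma$ is non-positive. The value at time $\tau$ is at least a fixed positive multiple of $R_i^{n-1}(R_i-n)$. Hence
$$\mathbf E(R_i^n\mid F)\le n\,\mathbf E(R_i^{n-1}\mid F).$$
The case $n=2$ and the Cauchy–Schwarz inequality give $\mathbf E(R_i\mid F)\le2$. So $\mathbf E(R_i^n\mid F)\le2\,n!$ for all $n$, and
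$$\mathbf E\big(e^{(1-1/\beta)R_i}\mid F\big)\le2\beta.$$
Markov's inequality, summed over $i$, now gives (15), since $F\subset\{X^*\ge\lambda\}$.

**Step 3.** Put $L=\ln(4N\beta^{\beta+1})$ and $\eta=(\beta-1)^2/(\beta L)$. For fixed $\beta$ and large $N$ we have $\eta\le1$, and the coefficient of the last probability in (15) equals $\frac12\beta^{-\beta}$. Multiply (15) by $\beta\lambda^{\beta-1}$ and integrate over $\lambda>0$. This gives
$$\mathbf E(X^*)^\beta\le2(\beta/\eta)^\beta\,\mathbf E(Y^*)^\beta.$$
Doob's inequality for the submartingale $\|Y_t\|$, together with (B), gives
$$0<\mathbf E(Y^*)^\beta\le\Big(\frac{\beta r}{\beta-1}\Big)^\beta\,\mathbf E(X^*)^\beta.$$
Combining the two,
$$\frac\delta{2-\delta}=r\ge\frac{2^{-1/\beta}(1-1/\beta)^3}{\ln(4N\beta^{\beta+1})}.$$

This holds for every $\delta<1$ such that $\mathcal H_N(\delta)$ contains a matrix that is not a P-matrix. Letting first $N\to\infty$ and then $\beta\to\infty$, we obtain $\liminf\delta_N\ln N\ge2$. ∎
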